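# Sensitivity weights and sensor geometry: how many positive sources can be localized?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In hierarchical Bayesian models with a gamma hyperprior, the scale hyperparameters act as sensitivity weights that counter the bias towards sources near the sensors. We ask how the number of sources that such weights can localize depends on the shape of the sensor array. We consider positive sources, the limit of vanishing noise and sparsity parameter, and the kernels $|r-R|^{-\gamma}$ in $\mathbb R^d$, with $d\ge2$, $\gamma>0$ and $\gamma\ne d-2,d-4,\dots$. Suppose that the sensors lie on an algebraic hypersurface of order $p$, where the order is a degree that counts spheres like planes. We prove that, for any finite set of such sensors and all sufficiently fine grids, no choice of the hyperparameters localizes every configuration of $\binom{d+p}{p}$ sources. With suitable sensors and a small source region, an explicit weight localizes every configuration with one source fewer. A non-algebraic array can localize any prescribed number of sources in a small enough region. For the planar inverse-square kernel with sensors on $p$ distinct lines, the bound is attained on every convex region that avoids the lines. For a square observed from three sides, the exact number is nine.

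Keywords: sensitivity weighting, Bayesian hypermodel, inverse source problem, sensor geometry, polyharmonic functions

## 1. Introduction

Consider the discrete inverse source problem

$$b=\mathsf Ax+\epsilon,\qquad \mathsf A_{ij}=|r_j-R_i|^{-\gamma},\tag{1}$$

where $R_1,\dots,R_m\in\mathbb R^d$ are sensors and $r_1,\dots,r_n$ form a grid in the source region. Penalized estimates tend to move the sources towards the sensors, and the usual remedy is to weight the penalty. Calvetti, Somersalo and Strang [6] derived the weights $\|\mathsf Ae_j\|$ from an exchangeability condition on a hierarchical prior. They illustrated the effect with $d=\gamma=2$, identifying three positive sources in a square from sensors along three of its sides.

It is natural to ask what the three sides contribute. Would a circle carrying the same sensors do as well? How many sources could the best scale hyperparameters localize, wherever the sources are placed?

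Column-norm weights recover a single source exactly, provided that no two columns are parallel [8, 17]. For several sources, Elvetun, Nielsen and Sudheer [9, 10] give sufficient conditions that depend on the configuration. Any number of positive sources can be recovered without separation for certain one-dimensional kernels [20], tensor product kernels [15] and polynomial moments [11], given enough measurements. Poon and Peyré [18] analyze clusters of positive sources in several dimensions, with a detailed theory for pairs. These works fix the penalty. To our knowledge, none of them determines the best that weights can do on a given array.

In this work, we show that the answer for (1) is governed by an algebraic invariant. Say that a polynomial has order at most $p$ if it has degree at most $p$ in the coordinates of $R$ and $|R|^2$. If the sensors are zeros of a nonzero polynomial of this kind, then on fine grids no weights localize all configurations of

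$$N_p=\binom{d+p}{p}$$

positive sources (theorem 4.4). The weights may depend arbitrarily on the grid and on the sensors. Conversely, on a hypersurface of order $p$, finitely many sensors and an explicit weight localize $N_p-1$ sources in a small ball. On a non-algebraic hypersurface this holds for every $p$ (theorem 5.2). For $d=\gamma=2$ we replace the smallness of the region by a geometric condition, which holds in the setting of [6] (theorem 5.3).

The mechanism is that the equation of the array becomes a differential equation in the source position, with principal part $\Delta^p$. Operators of this type are familiar in conformal geometry [3], and algebraic sensor sets also arise in the injectivity problem for spherical means [1]. Our proofs further use the cubature nodes of Berens, Schmid and Xu [4], the least terms of de Boor and Ron [5] (applied to clusters in [18]), a Fischer decomposition [19], and Kergin interpolation [16].

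Section 2 relates the maximum *a posteriori* (MAP) estimate to dual certificates, and section 3 derives the differential equation. The upper bound is proved in section 4, and weights attaining it are constructed in section 5. Section 6 contains examples.

## 2. Hierarchical Bayesian model

Throughout, $d\ge2$ and

$$\gamma>0,\qquad\gamma\notin\{d-2,d-4,\dots\}.\tag{2}$$

The excluded kernels are polyharmonic wherever the sensors are placed. In the plane, every $\gamma>0$ is allowed.

The source region $K\subset\mathbb R^d$ is compact and convex, has non-empty interior, and contains no sensor. A grid is a finite set $G=\{r_1,\dots,r_n\}\subset K$, and its mesh size is $\max_{r\in K}\operatorname{dist}(r,G)$. We write

$$a_R(r)=|r-R|^{-\gamma},\qquad V=\operatorname{span}\{a_{R_1},\dots,a_{R_m}\}.$$

With white noise of variance $\sigma^2$, the MAP estimate of [6] minimizes

$$E(x,\theta)=\frac1{2\sigma^2}\|b-\mathsf Ax\|^2+\sum_{j=1}^n\left(\frac{x_j^2}{2\theta_j}+\frac{\theta_j}{\theta_j^*}-\eta\log\frac{\theta_j}{\theta_j^*}\right),$$

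and it is computed by the iterative alternating sequential (IAS) algorithm. Here $\theta^*\in\mathbb R^n_+$ contains the scale hyperparameters, and $\eta>0$ controls the sparsity. Eliminating $\theta$ turns the sum into

$$\sum_j\phi_\eta(w_jx_j),\qquad w_j=\sqrt{2/\theta_j^*},\qquad \phi_\eta(t)=\min_{\tau>0}\left(\frac{t^2}{4\tau}+\tau-\eta\log\tau\right).$$

We regard $w$ as a function on $G$. For $0<\eta<1$, the function $\phi_\eta$ is strictly convex, and

$$\sqrt{1-\eta}\,|t|\le\phi_\eta(t)\le|t|+\eta\log(e/\eta),\qquad t=\frac{2\eta v}{1-v^2},\quad v=\phi_\eta'(t)\in(-1,1).\tag{3}$$

### 2.1. The zero-noise limit

Let the data come from a source $x^\sharp$. As the noise and $\sigma$ are scaled to zero together, the MAP estimate tends to the minimizer $x_\eta$ of $\sum_j\phi_\eta(w_jx_j)$ subject to $\mathsf Ax=\mathsf Ax^\sharp$.

**Definition 2.1.** The hyperparameters $\theta^*$, or the weights $w$, *localize $k$ sources* if $x_\eta\to x^\sharp$ as $\eta\to0+$ for every $x^\sharp\ge0$ with $\|x^\sharp\|_0\le k$.

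**Lemma 2.2.** *The following are equivalent.*

*(i) The weights localize $k$ sources.*

*(ii) Every $x^\sharp\ge0$ with $\|x^\sharp\|_0\le k$ is the unique minimizer of $\sum_jw_j|x_j|$ subject to $\mathsf Ax=\mathsf Ax^\sharp$.*

*(iii) Every $X\subset G$ with $|X|\le k$ has a certificate, that is, a function $h\in V$ with $h=w$ on $X$ and $|h|<w$ on $G\setminus X$.*

**Proof.** By (3), the vectors $x_\eta$ are bounded and their limit points solve the $\ell_1$ problem. Hence (ii) implies (i).

Assume (i), and let $x'$ be any solution of the $\ell_1$ problem. Put $t_j=w_jx_{\eta,j}$, $t_j'=w_jx_j'$ and $v_j=\phi_\eta'(t_j)$. The Lagrange condition for $x_\eta$ gives $v^{\mathsf T}t=v^{\mathsf T}t'$, so by (3),

$$\sum_j|t_j'|(1-|v_j|)\le\|t'\|_1-v^{\mathsf T}t'\le\|t\|_1-v^{\mathsf T}t=\sum_j|t_j|(1-|v_j|)\le n\eta.$$

If $t_j'\ne0$, it follows that $|v_j|\to1$ and $|t_j|\ge|v_j||t_j'|/n$, whence $x_j^\sharp\ne0$. Thus $\operatorname{supp}x'\subset\operatorname{supp}x^\sharp$. Any $k$ or fewer columns of $\mathsf A$ are independent, since otherwise the positive and negative parts of a null vector would be two admissible sources with the same data. Therefore $x'=x^\sharp$.

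That (ii) implies (iii) is the strict complementarity theorem of linear programming [12]. Conversely, a certificate for $X=\operatorname{supp}x^\sharp$ shows that $x^\sharp$ is a minimizer and that all minimizers are supported in $X$. For $r\in X$, the difference of the certificates for $X$ and $X\setminus\{r\}$ vanishes on $X\setminus\{r\}$ but not at $r$. The columns indexed by $X$ are thus independent, and (ii) follows. □

A common factor in $\theta^*$ does not affect localization, so it can still be set from the signal-to-noise ratio as in [6].

## 3. Sensor geometry

### 3.1. The order of an array

An *array* $\Gamma\subset\mathbb R^d$ is a finite union of smoothly embedded closed balls of dimension $d-1$. In the plane, it is a finite union of arcs. The *order* of a polynomial $P$ is the least $p$ such that $P$ can be written as a polynomial of degree at most $p$ in the $d$ coordinates of $R$ and $|R|^2$. The order is invariant under translations.

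We call $\Gamma$ *algebraic* if a nonzero polynomial vanishes on it. In that case, let $P$ be the greatest common divisor of all such polynomials. The quotients have no common factor, so their common zero set has dimension at most $d-2$ and is nowhere dense in $\Gamma$. Hence $P$ vanishes on $\Gamma$, and the polynomials vanishing on $\Gamma$ are exactly its multiples. We call $P$ the *equation* of $\Gamma$, and its order the *order* of $\Gamma$.

For a point $z$, we introduce the inverted sensor position $y=(R-z)/|R-z|^2$. If $P$ has order at most $p$, we set

$$P^z(y)=|y|^{2p}P\bigl(z+y/|y|^2\bigr).$$

**Lemma 3.1.** *The function $P^z(y)$ is a polynomial in $z$ and $y$. It has degree at most $2p$ in $y$, and its part of degree $2p$ is $P(z)|y|^{2p}$. For fixed $z$, it is divisible by $|y|^2$ if and only if the order of $P$ is less than $p$.*

**Proof.** After multiplication by $|y|^2$, the functions $1$, $R$ and $|R|^2$ become $|y|^2$, $|y|^2z+y$ and $|z|^2|y|^2+2z\cdot y+1$. This proves the first two claims and the "if" part of the third.

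For the converse, take $z=0$ and write $P=\sum_{l=0}^p|R|^{2l}q_l(R)+P_1$, where $q_l$ is homogeneous of degree $p-l$ and $P_1$ has order less than $p$. Modulo $|y|^2$ we have $P^0=\sum_lq_l(y)$. If this sum is divisible by $|y|^2$, so is each $q_l$, and then each $|R|^{2l}q_l$ has order less than $p$. □

Since $|y|^2$ is irreducible over $\mathbb R$, the order is additive under products. In particular, an array made of pieces of $p$ distinct hyperplanes or spheres has order $p$.

### 3.2. A differential equation for the kernel

Every polynomial is uniquely a sum of terms $|\xi|^{2l}Y_i(\xi)$ with $Y_i$ harmonic and homogeneous of degree $i$ [2]. It is *$p$-harmonic*, meaning that $\Delta^p$ annihilates it, exactly when only terms with $l<p$ occur. The orthogonality of spherical harmonics gives the following fact:

> (O) A homogeneous $p$-harmonic polynomial of degree $j$ is orthogonal on the unit sphere to all polynomials of degree at most $j-2p+1$.

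In particular, a nonzero, non-negative, homogeneous $p$-harmonic polynomial has degree at most $2p-2$.

**Lemma 3.2.** *There is a linear map $T$ on polynomials, multiplying each term $|\xi|^{2l}Y_i$ by a nonzero constant $\lambda_{l,i}$, such that for all polynomials $q$ and all $z\ne R$,*

$$q(\partial)a_R(z)=|y|^\gamma\,(Tq)(y).\tag{4}$$

**Proof.** We use the identities

$$\Delta|\xi|^{-2t}=c_t|\xi|^{-2t-2},\qquad Y_i(\partial)|\xi|^{-2t}=(-2)^i(t)_i\,Y_i(\xi)|\xi|^{-2t-2i},$$

where $c_t=2t(2t+2-d)$ and $(t)_i=t(t+1)\cdots(t+i-1)$. The second is Hobson's formula [13]. Evaluating at $\xi=z-R=-y/|y|^2$ gives (4), with

$$\lambda_{l,i}=2^i(\gamma/2+l)_i\prod_{\nu=0}^{l-1}c_{\gamma/2+\nu}.$$

These constants are nonzero by (2). □

The map $T$ and its inverse preserve homogeneous components and divisibility by $|\xi|^{2p}$. We can now describe $V$ locally.

**Proposition 3.3.** *(a) If the sensors are zeros of a polynomial $P\ne0$ of order at most $p$, then $V$ is annihilated by a differential operator with polynomial coefficients and principal part $P(r)\Delta^p$.*

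*(b) Let $\Gamma$ be an array and $z\notin\Gamma$. Assume either that $\Gamma$ has order $p$ and its equation satisfies $P(z)\ne0$, or that $\Gamma$ is not algebraic and $p\ge1$ is arbitrary. For every $N$ there are finitely many sensors on $\Gamma$ with the following property: for each homogeneous $p$-harmonic polynomial $H$ of degree $j\le N$, some $h\in V$ satisfies*

$$h(z+\xi)=H(\xi)+O(|\xi|^{j+1}).$$

**Proof.** (a) At the point $z$, take the operator $\lambda_{p,0}(T^{-1}P^z)(\partial)$. Lemma 3.1 gives its principal part. By (4), it maps $a_R$ to $\lambda_{p,0}|y|^{\gamma+2p}P(R)$, which is zero at the sensors.

(b) Let $\Gamma^z$ be the inverted array, and let $F$ be a polynomial vanishing on it. For large $\nu$, the polynomial $|R-z|^{2\nu}F(y(R))$ vanishes on $\Gamma$. If $\Gamma$ is not algebraic, then $F=0$. Otherwise this polynomial is a multiple of $P$, and inverting back shows that $P^z$ divides the product of $F$ and a power of $|y|^2$. By lemma 3.1, $P^z$ divides $F$. In both cases, the leading form of $F$ is divisible by $|y|^{2p}$.

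Choose finitely many sensors such that a polynomial of degree at most $N$ that vanishes at their inverted positions vanishes on $\Gamma^z$. Suppose that $\deg q\le j$ and $q(\partial)h(z)=0$ for all $h\in V$. By (4), $Tq$ vanishes on $\Gamma^z$. Hence the part of $q$ of degree $j$ is divisible by $|\xi|^{2p}$, and $q(\partial)H(0)=0$. Every linear functional that annihilates the Taylor polynomials of degree $j$ of $V$ thus annihilates $H$. Therefore $H$ is one of these Taylor polynomials. □

## 4. Limits of weighting

The obstruction comes from small copies of a special configuration. The following construction is taken from [4].

**Lemma 4.1.** *For each $t\ge0$ there is a set $X_t\subset\mathbb R^d$ of $N_t$ points such that the only non-negative polynomial of degree at most $2t$ vanishing on $X_t$ is zero.*

**Proof.** Let $Z$ be the set of $t+1$ Gauss–Legendre nodes in $[-1,1]$. Let $s:\mathbb R^d\to\mathbb R^d$ be the map given by the elementary symmetric polynomials, and put $X_t=s(Z^d)$. Its points correspond to multisets of $d$ nodes, so there are $N_t$ of them.

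If $\deg F\le2t$, then $F\circ s$ has degree at most $2t$ in each variable, and the product Gauss rule integrates it exactly. If moreover $F\ge0$ and $F=0$ on $X_t$, then $F\circ s$ vanishes on $[-1,1]^d$. The image of this cube has interior points, so $F=0$. □

In the next two results, $B$ is an open ball and

$$L=\Delta^p+\text{terms of lower order}$$

has real-analytic coefficients in $B$. Distributional solutions of $Lu=0$ are real-analytic [14, theorem 7.5.1].

**Lemma 4.2.** *Let $W$ be a finite-dimensional space of solutions of $Lu=0$ in $B$, and let $z\in B$.*

*(a) For $t\in\{p-1,p\}$ and all small $\varepsilon>0$, no nonzero $u\in W$ is non-negative on $B$ and vanishes on $z+\varepsilon X_t$.*

*(b) Let $w$ agree with a polynomial up to $o(|r-z|^{2p})$. Suppose that for arbitrarily small $\varepsilon$ there is $h_\varepsilon\in W$ with $h_\varepsilon\le w$ on $B$ and equality on $z+\varepsilon X_p$. Then $w-h=o(|r-z|^{2p})$ for some $h\in W$.*

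**Proof.** Choose a basis $v_1,v_2,\dots$ of $W$ adapted to the order of vanishing at $z$, so that the lowest-order Taylor terms $H_i$, of degrees $j_i$, are linearly independent. The lowest-order term in $Lv_i=0$ gives $\Delta^pH_i=0$. Moreover, $\varepsilon^{-j_i}v_i(z+\varepsilon\xi)\to H_i(\xi)$ locally uniformly.

(a) Suppose that such functions $u_\varepsilon$ exist along a sequence $\varepsilon\to0$. Write $u_\varepsilon=\sum_ic_i(\varepsilon)\varepsilon^{-j_i}v_i$, and normalize so that $\|c(\varepsilon)\|=1$. Along a subsequence, $u_\varepsilon(z+\varepsilon\xi)$ converges to a polynomial $F=\sum_ic_iH_i\ne0$ that is non-negative on $\mathbb R^d$ and vanishes on $X_t$. Its leading form is non-negative and $p$-harmonic, so $\deg F\le2p-2$ by (O). This contradicts lemma 4.1.

(b) Suppose that the conclusion fails. Among the functions $w-h$ with $h\in W$, choose $v_0$ with the highest order of vanishing $j_0\le2p$. Its lowest-order term $H_0$ is independent of the other $H_i$, since otherwise the order could be raised.

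Add $v_0$ to the basis and repeat the argument with $u_\varepsilon=w-h_\varepsilon$. The limit $F$ is nonzero, non-negative and vanishes on $X_p$. Its homogeneous parts of degree above $2p$ are $p$-harmonic, so $\deg F\le2p$ by (O). This again contradicts lemma 4.1. □

We assume no regularity of the weights. The main step is to show that the existence of certificates forces it.

**Proposition 4.3.** *Let $V$ be a finite-dimensional space of functions that are analytic near $\overline B$ and satisfy $Lu=0$ in $B$. There is no sequence of grids $G_\nu\subset\overline B$ with mesh sizes tending to zero, and of functions $w_\nu:G_\nu\to\mathbb R$, such that every $X\subset G_\nu$ with $|X|\le N_p$ admits $h\in V$ with*

$$h=w_\nu\ \text{on }X,\qquad h<w_\nu\ \text{on }G_\nu\setminus X.\tag{5}$$

**Proof.** Assume that such a sequence exists, and fix a norm on $V$.

*Step 1: bounds for certificates.* Let $Y$ be one of the sets $z+\varepsilon X_t$ of lemma 4.2(a), and let $Y_\nu\subset G_\nu$ consist of nearest grid points. For some $C_Y$ and all large $\nu$,

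$$\|u\|\le C_Y\Bigl(\max_{Y_\nu}|u|+\max_{G_\nu}\max(-u,0)\Bigr),\qquad u\in V.\tag{6}$$

Otherwise a sequence of unit vectors in $V$ would converge to a non-negative function vanishing on $Y$.

Fix one such set $Y^0$ with $t=p-1$. For large $\nu$, the function $w_\nu$ is not the restriction of any $h_0\in V$. Indeed, if it were, applying (6) to $h_0-h$, with $h$ given by (5) for $Y^0_\nu$, would give $h_0=h$, against the strict inequality.

Property (5) survives subtraction of an element of $V$ and multiplication by a positive constant. We may therefore assume that

$$\max_{G_\nu}|w_\nu|=\min_{h\in V}\max_{G_\nu}|w_\nu-h|=1.$$

Applying (6) to $-h$, we see that every $h$ satisfying (5) with $X\supset Y_\nu$ has norm at most $2C_Y$.

*Step 2: a limiting weight.* For each $r\in G_\nu$, choose $h$ satisfying (5) for $Y^0_\nu\cup\{r\}$. The maximum of these functions extends $w_\nu$ to $\overline B$. The extensions are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly to a Lipschitz function $w$. By the normalization, $w\notin V$.

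Since $d\ge2$, we have

$$N_p-N_{p-1}=\binom{d+p-1}{p}\ge p+1,$$

so $p+1$ points can be added to $Y^0_\nu$ in (5). Passing to the limit with the bounds of step 1 gives two properties.

(A) For any $p+1$ points of $B$, there is $h\in V$ with $\|h\|\le2C_{Y^0}$ and $h\le w$, with equality at these points.

(B) For every $z\in B$ and all small $\varepsilon$, there is $h\in V$ with $h\le w$ and equality on $z+\varepsilon X_p$.

*Step 3: regularity.* Fix a unit vector $e$. Let $D_\delta w(r)$ be the divided difference of order $2p$ of $\tau\mapsto w(r+\tau e)$ at the nodes

$$0,\,0,\,\delta,\,\delta,\,\dots,\,(p-1)\delta,\,(p-1)\delta,\,p\delta.$$

For almost every $r$ such that the points $r+i\delta e$, $0\le i\le p$, lie in $B$, the function $w$ is differentiable at all of them. The function $h$ from (A) touches $w$ from below there, so the values and the gradients agree. Hence $D_\delta w(r)=D_\delta h(r)$, which is bounded independently of $r$ and $\delta$.

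The operator $D_\delta$ is a linear combination of translates of $w$ and $\partial_ew$, and $(2p)!\,D_\delta w\to\partial_e^{2p}w$ in distributions as $\delta\to0$. Thus $\partial_e^{2p}w$ is bounded. The operators $\partial_e^{2p}$ span all derivatives of order $2p$, so $w\in W^{2p,\infty}_{\rm loc}(B)$.

*Step 4: conclusion.* By Rademacher's theorem, $w$ has a Taylor expansion of order $2p$ at almost every point, with coefficients given by its weak derivatives. By (B) and lemma 4.2(b), this expansion agrees with that of an element of $V$. Hence $Lw=0$ almost everywhere, and $w$ is an analytic solution in $B$.

Now apply lemma 4.2(a) to $W=V+\mathbb Rw$. For small $\varepsilon$, the non-negative function $w-h$ in (B) must vanish identically. This contradicts $w\notin V$. □

We are now ready to prove the upper bound.

**Theorem 4.4.** *Assume (2), and let the sensors be zeros of a nonzero polynomial of order at most $p$. There is $\delta>0$, depending on $K$, $\gamma$ and the sensors, such that on any grid in $K$ with mesh size less than $\delta$, no choice of $\theta^*$ localizes $\binom{d+p}{p}$ sources.*

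**Proof.** Choose a closed ball $\overline B\subset K$ on which the polynomial has no zeros. Dividing the operator of proposition 3.3(a) by the polynomial gives an operator $L$ as above. Suppose that grids with mesh sizes tending to zero admit localizing weights. Restricting the grids, the weights and the certificates of lemma 2.2 to $\overline B$ contradicts proposition 4.3. □

## 5. Weights that attain the bound

Throughout this section, $k=N_p-1$. We write $\mathbb P_N$ for the polynomials of degree at most $N$, and $\mathcal H$ for the $p$-harmonic polynomials in $\mathbb P_{2k}$. Norms of functions are those of $C^{2k}(K)$.

### 5.1. Construction of certificates

Any $k$ points are zeros of a nonzero $q\in\mathbb P_p$. If $q$ has degree $p$, a positive multiple of $q^2$ differs from $|r|^{2p}$ by a $p$-harmonic polynomial, which suggests $|r|^{2p}$ as a weight. We must make this construction uniform when the points collide or the degree of $q$ drops. It must also work when $p$-harmonic polynomials are available only approximately.

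We need two tools. The first is a Fischer decomposition [19]: if $Q$ has degree $2p$ and a non-negative leading form $Q_{2p}$, then

$$\mathbb P_{2k}=\mathcal H+Q\,\mathbb P_{2k-2p}.\tag{7}$$

To see this, suppose that $\Delta^p(Qg)=0$ with $g\ne0$, and let $g_j$ be the leading form of $g$. Then $Q_{2p}g_j$ is $p$-harmonic. By (O), the integral of $Q_{2p}g_j^2$ over the unit sphere vanishes, which is impossible. Hence $g\mapsto\Delta^p(Qg)$ is a bijection of $\mathbb P_{2k-2p}$, and (7) follows.

The second is Kergin interpolation [16]. For $X=(z_1,\dots,z_k)\in K^k$, with repetitions allowed, let $\mathcal I_X$ be the Kergin interpolation operator at these points, each counted twice. It is a linear projection of $C^{2k}(K)$ onto $\mathbb P_{2k-1}$. It is bounded uniformly in $X$, the polynomial $\mathcal I_Xf$ depends continuously on $X$, and

$$|f(r)-\mathcal I_Xf(r)|\le C\|f\|\,\pi_X(r),\qquad\pi_X(r)=\prod_{i=1}^k|r-z_i|^2,\tag{8}$$

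with $C$ independent of $X$ and $f$.

**Lemma 5.1.** *There are $\delta,C>0$, depending only on $K$ and $p$, with the following property. Let $J:\mathcal H\to C^{2k}(K)$ be linear, with $\|Jh-h\|\le\delta\|h\|$. For each $X\in K^k$ there is $h\in\mathcal H$ with $\|Jh\|\le C$ such that $|r|^{2p}-Jh$ vanishes at the points of $X$ and is positive elsewhere in $K$.*

**Proof.** The pairs $(X,q)$ with $q\in\mathbb P_p$, $\|q\|=1$ and $q=0$ on $X$ form a compact set, and every $X$ occurs. It therefore suffices to prove the claim for the pairs near a fixed pair $(X^0,q_0)$.

Put $Q=q_0^2(1+|r|^2)^{p-\deg q_0}$. Its leading form has degree $2p$ and a positive mean $c$ on the unit sphere, so $|r|^{2p}-Q/c\in\mathcal H$. By (7), there is $g'\in\mathbb P_{2k-2p}$ with $\pi_{X^0}-Qg'\in\mathcal H$. Fix $\varepsilon>0$ so small that $1/c-\varepsilon g'>0$ on $K$. Then

$$|r|^{2p}-h_0=Q\,(1/c-\varepsilon g')+\varepsilon\pi_{X^0}=q_0^2g_0+\varepsilon\pi_{X^0},$$

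where $h_0\in\mathcal H$, $g_0\in\mathbb P_{2k}$ and $g_0>0$ on $K$.

Consider the linear map

$$\Lambda:\mathcal H\times\mathbb P_{2k}\to\mathbb P_{2k-1},\qquad\Lambda(h,g)=\mathcal I_X(Jh+q^2g).$$

By (7), it is onto when $(X,q)=(X^0,q_0)$ and $J$ is the identity. It is thus onto, with a uniformly bounded right inverse, when $(X,q)$ is near $(X^0,q_0)$ and $\delta$ is small. The defect

$$f=|r|^{2p}-Jh_0-q^2g_0-\varepsilon\pi_X$$

tends to zero in norm as $(X,q)\to(X^0,q_0)$ and $\delta\to0$.

Choose $(h_1,g_1)$ of norm $O(\|f\|)$ with $\Lambda(h_1,g_1)=\mathcal I_Xf$, and set $f_1=f-Jh_1-q^2g_1$. Then $\mathcal I_Xf_1=0$ and $\|f_1\|=O(\|f\|)$. When $\|f\|$ is small enough, we have $g_0+g_1>0$ on $K$, and (8) gives $|f_1|\le\varepsilon\pi_X/2$. Consequently

$$|r|^{2p}-J(h_0+h_1)=q^2(g_0+g_1)+\varepsilon\pi_X+f_1$$

vanishes on $X$ and is at least $\varepsilon\pi_X/2$ on $K$. □

Suppose now that $\Pi$ is smooth and positive on $K$, and that a map $J$ as in the lemma takes its values in $\Pi V$. Define

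$$w(r)=M\sum_{i=1}^ma_{R_i}(r)+\frac{|r|^{2p}}{\Pi(r)},\qquad\theta_j^*=\frac2{w(r_j)^2}.\tag{9}$$

The function $M\sum_ia_{R_i}+Jh/\Pi$ belongs to $V$, equals $w$ on $X$, and is smaller than $w$ elsewhere. For large $M$ it is positive, uniformly in $X$, so it is a certificate. Smaller sets are covered by repeating points. By lemma 2.2, the weight (9) localizes $k$ sources on every grid in $K$.

The first term in (9) is a sensitivity weight, namely the $\ell_1$ norm of a column, as used in [20]. The second term depends only on the geometry.

### 5.2. General arrays

**Theorem 5.2.** *Assume (2). Let $\Gamma$ be an array and $z\notin\Gamma$. Assume either that $\Gamma$ has order $p$ and its equation does not vanish at $z$, or that $\Gamma$ is not algebraic and $p\ge1$ is arbitrary. There are sensors $R_1,\dots,R_m\in\Gamma$ such that, for every small $\rho>0$ and all sufficiently large $M$, the weight*

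$$w(r)=M\sum_{i=1}^ma_{R_i}(r)+|r-z|^{2p}$$

*localizes $\binom{d+p}{p}-1$ sources on every grid in the closed ball with center $z$ and radius $\rho$.*

**Proof.** Choose the sensors by proposition 3.3(b) with $N=2k$, and take a basis of $\mathcal H$ consisting of homogeneous polynomials. For a basis element $H$ of degree $j$ and the corresponding $h\in V$, set

$$(JH)(\xi)=\rho^{-j}h(z+\rho\xi).$$

As $\rho\to0$, we have $JH\to H$ in $C^{2k}$ of the closed unit ball. Apply lemma 5.1 and (9) in the variable $\xi$, with $\Pi=1$, and multiply the resulting weight by $\rho^{2p}$. □

### 5.3. The inverse-square kernel in the plane

For $d=\gamma=2$, the region need not be small. Identify $\mathbb R^2$ with $\mathbb C$, and write the equation of an algebraic array as $P(r)=\widetilde P(r,\bar r)$. The monomial $r^i\bar r^j$ has order $\max(i,j)$ and $P$ is real, so the order $p$ is the degree of $\widetilde P$ in each variable.

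The *mirror images* of $r$ are the points $\bar\omega$ with $\widetilde P(r,\omega)=0$. These are its Schwarz reflections [7], and for a union of lines they are the ordinary reflections.

**Theorem 5.3.** *Let $d=\gamma=2$, and let $\Gamma$ be an array of order $p$ with equation $P$. Assume that every point of $K$ has $p$ distinct mirror images, none of them in $K$. If the sensors are sufficiently dense in $\Gamma$ and $M$ is sufficiently large, then the weight (9) with $\Pi=|P|$ localizes $p(p+3)/2$ sources on every grid in $K$.*

*The assumption holds if $\Gamma$ consists of segments of $p$ distinct lines that do not meet $K$.*

**Proof.** A zero of $P$ is its own mirror image, so we may assume that $P>0$ on $K$. It suffices to show that $\mathcal H$ lies in the closed span in $C^{2k}(K)$ of the functions $Pa_R$, $R\in\Gamma$. Indeed, a basis of $\mathcal H$ can then be approximated using finitely many sensors. Since $a_R$ depends continuously on $R$, any sufficiently dense set of sensors does as well, and lemma 5.1 applies.

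Let $\mu$ be a continuous real linear functional that annihilates all $Pa_R$, extended linearly to complex functions. Define

$$F(\zeta,\omega)=\mu\left(\frac{P(r)}{(r-\zeta)(\bar r-\omega)}\right).$$

This function is holomorphic for $\zeta$ and $\bar\omega$ outside $K$, including infinity, and $F(R,\bar R)=0$ for $R\in\Gamma$.

On a convex neighborhood $O$ of $K$, the hypothesis gives a factorization

$$\widetilde P(\zeta,\omega)=c(\zeta)\prod_{i=1}^p\bigl(\omega-S_i(\zeta)\bigr).$$

Here $c$ has no zeros, and the $S_i$ are holomorphic, take distinct values, and satisfy $\overline{S_i(\zeta)}\notin K$.

Consider the compact Riemann surface of an irreducible factor of $\widetilde P$. It contains infinitely many points $(R,\bar R)$ with $R\in\Gamma$, since otherwise the complementary factor would vanish on all of $\Gamma$.

The points of the surface with $\zeta\in K$ form disjoint closed discs, namely graphs of some of the $S_i$. By symmetry, the same holds for the points with $\bar\omega\in K$. The two families of discs are disjoint by hypothesis, so their complement in the surface is connected. The points $(R,\bar R)$ accumulate in this complement, and $F$ therefore vanishes on it. Applying this to every factor yields

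$$F(\zeta,S_i(\zeta))=0,\qquad\zeta\in O\setminus K,\quad1\le i\le p.$$

Multiply by a function $f$ holomorphic in $O$, and integrate along a contour around $K$. For $r\in K$, the factor $\bar r-S_i(\zeta)$ has no zeros in $O$, so Cauchy's formula gives

$$\mu\Bigl(f(r)\,c(r)\prod_{j\ne i}\bigl(\bar r-S_j(r)\bigr)\Bigr)=0.$$

By Lagrange interpolation in $\bar r$ at the nodes $S_1(r),\dots,S_p(r)$, every monomial $r^\alpha\bar r^\beta$ with $\beta<p$ is a sum of functions of this form. These monomials and their conjugates span the $p$-harmonic polynomials. Hence $\mu$ annihilates $\mathcal H$, and the Hahn–Banach theorem gives the claim.

Finally, suppose that the lines avoid the convex set $K$. Then $K$ lies on one side of each line and is disjoint from its reflections. The reflections of a point of $K$ are distinct, because each line is the perpendicular bisector of the point and its image. □

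To collect the results, let $\kappa(\Gamma,K)$ be the supremum of the numbers of sources that a fixed finite set of sensors on $\Gamma$ can localize, with suitable hyperparameters, on grids in $K$ of arbitrarily small mesh size.

**Corollary 5.4.** *Assume (2), and let $\Gamma$ be an array disjoint from $K$.*

*If $\Gamma$ has order $p$, then*

$$\kappa(\Gamma,K)\le\binom{d+p}{p}-1.$$

*Equality holds for all small balls centered at a point where the equation of $\Gamma$ does not vanish. It also holds in the setting of theorem 5.3.*

*If $\Gamma$ is not algebraic, then $\kappa(\Gamma,K)\to\infty$ as the radius of a ball $K$ centered at any fixed point outside $\Gamma$ tends to zero.*

## 6. Examples

### 6.1. Example 1

Let $d=\gamma=2$ and $K=[0,1]^2$. Place the sensors on segments outside $K$, one along each observed side and parallel to it. Theorems 4.4 and 5.3 give the following exact values on the whole square.

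| Observed sides | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\kappa(\Gamma,K)$ | 2 | 5 | 9 | 14 |

The third case is the geometry of example 3 in [6]. Let $\ell_1,\ell_2,\ell_3$ be the distances to the three lines. With enough sensors and large $M$, the weight

$$w(r)=M\sum_{i=1}^m|r-R_i|^{-2}+\frac{|r|^6}{\ell_1(r)\ell_2(r)\ell_3(r)}$$

localizes any nine positive sources, regardless of their amplitudes and mutual distances. For any finite set of sensors on these lines, no weights localize ten once the grid is fine enough.

We do not claim that the 120 sensors of [6] suffice for the first statement, or that its 2500 grid points suffice for the second.

### 6.2. Example 2

In the plane, a circle has order one and a non-circular ellipse has order two. For every $\gamma>0$, the largest value of $\kappa$ over all source regions is therefore two for the circle and five for the ellipse, however small its eccentricity. An arbitrarily short arc of the graph of $e^t$ is not algebraic, and for it $\kappa$ is unbounded over source regions.

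### 6.3. Example 3

For the inverse-square law in $\mathbb R^3$, the largest value of $\kappa$ over all source regions is 3 for a plane or a sphere. It is 9 for two planes, a circular cylinder or a non-spherical ellipsoid, and 83 for the six faces of a box.

## 7. Conclusions

For inverse-power kernels satisfying (2), the algebraic order of the sensor array limits the number of positive sources that the IAS estimate can always localize on fine grids. Neither more sensors on the same array nor a different choice of the scale hyperparameters removes this limit. An explicit correction to a sensitivity weight attains it on small regions, and on whole convex regions in the planar setting of theorem 5.3.

These are worst-case results in the zero-noise limit, and the compactness arguments give no values for the required mesh size or number of sensors. The jump in example 2 suggests that the gain from a slightly deformed array is visible only at high signal-to-noise ratios. We leave open the stability of the recovery, the behavior of non-algebraic arrays on a fixed region, and whether the weights $\|\mathsf Ae_j\|$ themselves attain the bound.
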